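# THE WORST-CASE NUMBER OF CONJUGATE PARALLELEPIPEDS IN CONCAVE QUADRATIC MINIMIZATION AT FIXED TOLERANCE

Claude

*Autonomous unpublished manuscript*

We study the minimization of $\psi(x,y)=-\frac12x^TQx+h^Tx+d^Ty$ over a polytope with at most $N$ vertices, where $x\in\mathbb R^n$, $y\in\mathbb R^k$ and $Q$ is positive definite. The algorithm of Kalantari and Rosen bounds $\psi$ by its linear convex envelope over parallelepipeds with $Q$-conjugate edges. We ask how much can be gained from the best directions and the best branching rule. For a fixed relative tolerance $\epsilon\in(0,1]$ and $n<N\le e^{c_0n}$, where $c_0>0$ is an absolute constant, the worst-case number of parallelepipeds needed is

$$N^{\Theta(\log(n/\log N))}.$$

For a simplex this is $n^{\Theta(\log n)}$.

We first prove the lower bound, with $k=0$. It holds even if the parallelepipeds overlap and each has its own directions. We then give, for arbitrary $k$, a randomized algorithm which attains the bound with one set of directions, given only the number $N$ in addition to the problem data. The original midpoint rule, in contrast, needs $2^{\Omega(n)}$ subproblems on a certain simplex for every set of conjugate directions, when $\epsilon\le1/4$.

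Keywords: Concave minimization, Branch and bound, Conjugate directions, Convex envelope, Lower bounds.

## 1. Introduction

The problem treated in this paper is

$$(P_{XY}):\quad \psi^*=\min_{(x,y)\in\Omega}\ \psi(x,y)=-\tfrac12x^TQx+h^Tx+d^Ty,$$

where $Q$ is an $n\times n$ symmetric positive definite matrix and $\Omega\subset\mathbb R^{n+k}$ is a nonempty polytope with at most $N$ vertices, $N\ge2$. Let $\Omega_X$ be the projection of $\Omega$ on the $x$-space, and put

$$\Delta=\max_\Omega\psi-\psi^*,\qquad \Lambda=\ln\Big(2+\frac n{\ln N}\Big).$$

A relative tolerance $\epsilon$ means that the final upper and lower bounds differ by at most $\epsilon\Delta$.

Kalantari and Rosen [10] showed that the convex envelope of $\psi$ is linear over any parallelepiped with $Q$-conjugate edges, and built a branch and bound algorithm on this fact. They observed that the bounds depend on the conjugate directions, and left the choice of directions and of branching strategy for further study. We determine, up to a constant in the exponent, what these two choices can achieve in terms of $n$ and $N$. Let $0<\epsilon\le1$.

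* If $n<N\le e^{c_0n}$, there is a problem on which every method of this type needs $N^{\Omega(\Lambda)}$ parallelepipeds (Theorem 2.1). In particular, no such method is polynomial on problems with one linear constraint besides $x\ge0$.
* With random conjugate directions and a new branching rule, $N^{O(\Lambda)}\ln^3(2/\epsilon)$ linear programs suffice for any problem, with probability at least $1-1/N$ (Theorem 4.1).

Neither of the two changes is enough alone. With midpoint branching, some simplices need $2^{\Omega(n)}$ subproblems for all directions, if $\epsilon\le1/4$ (Theorem 2.2). With the eigenvectors of $Q$ as directions, some simplices need $2^{\Omega(\sqrt n)}$ subproblems for all branching rules (Theorem 5.1).

Section 2 contains the lower bound and an example, both with $k=0$. Section 3 establishes a property of random directions in the general case. Section 4 describes and analyzes the algorithm, and section 5 examines its requirements and the scope of the lower bound.

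### 1.1. Review of Previous Work

Branch and bound with convex envelopes over rectangles is due to Falk and Soland [8]. Rosen [16] enclosed the feasible set in a rectangle aligned with the eigenvectors of $Q$, and [10] allowed arbitrary conjugate directions. The effects of the decomposition of $Q$ and of spectral information have been studied by Cambini and Sodini [3] and by Nohra, Raghunathan and Sahinidis [14].

The standard worst-case analysis uses a mesh; see Vavasis [17] and Del Pia [5]. For the present problem a mesh needs $\lceil\sqrt{n/\epsilon}\,\rceil^n$ parallelepipeds, regardless of the number of vertices. Lower bounds valid for all branching directions are known for integer linear programs (Dey, Dubey and Molinaro [6]), but they concern different relaxations and do not apply here.

The closest results known to us concern, in effect, a single parallelepiped. Kashin and Szarek [11] studied finite configurations which cannot be rotated into a small cube. Alon, Makarychev, Makarychev and Naor [1] showed that a logarithmic loss is unavoidable when inner products are represented by uniformly bounded functions. Such results bear on the gap at the initial node. They do not say how much branching is needed to close it. We know of no earlier superpolynomial lower bound for simplices that is valid for all conjugate directions, and of no earlier quasi-polynomial upper bound for this class of methods.

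Several of our tools are borrowed. The use of a random polytope to defeat all linear positions at once goes back to Gluskin [9]. We combine it with Ball's form of the Brascamp–Lieb inequality [2] and the counting argument of the sunflower lemma of Erdős and Rado [7]. The upper bound uses Maurey's sampling argument [15] and a deviation inequality of Schechtman, in the form given by Liaw, Mehrabian, Plan and Vershynin [12]. Splitting an interval in three around a relaxation solution appears in the adaptive partitioning method of Nagarajan et al. [13].

## 2. Mathematical Results

After a linear change of variables, the quadratic part of $\psi$ is $-|x|^2$, where $|\cdot|$ is the Euclidean norm. We assume this throughout. Conjugate directions are then orthogonal, and the parallelepipeds of [10] become *boxes*

$$R=\{x:\ \bar\beta_i\le u_i^Tx\le\beta_i,\ i=1,\dots,n\},$$

where $u_1,\dots,u_n$ is any orthonormal basis. The envelope of [10] is the affine function

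$$\Gamma_R(x,y)=\psi(x,y)-e_R(x),\qquad e_R(x)=\sum_{i=1}^n(\beta_i-u_i^Tx)(u_i^Tx-\bar\beta_i).$$

On $R$ we have $0\le e_R\le r(R)^2$, where $r(R)$ is half the diagonal, and $e_R$ vanishes exactly at the corners. We write $\Omega\cap R$ for $\{(x,y)\in\Omega:x\in R\}$.

**Definition 2.1** An *$\epsilon$-certificate* is a finite family of boxes covering $\Omega_X$, such that $\Gamma_R\ge\psi^*-\epsilon\Delta$ on $\Omega\cap R$ for each box $R$ of the family.

When a branch and bound method using these envelopes reaches relative tolerance $\epsilon$, its leaves form an $\epsilon$-certificate.

In the rest of this section $k=0$ and $\psi(x)=-|x|^2$. An *orthant with apex $w$* is a set $\{x:u_i^Tx\le u_i^Tw,\ i=1,\dots,n\}$, for some orthonormal basis. We regard $\mathbb R^q$, $q\le n$, as a coordinate subspace of $\mathbb R^n$. Let $g$ be a standard Gaussian vector in $\mathbb R^q$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

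**Lemma 2.1** Let $\theta_i\in\mathbb R^q$ be finitely many unit vectors, and let $c_i>0$ satisfy $\sum c_i\theta_i\theta_i^T=I$. For $\tau_i\in[0,\infty]$,

$$\Pr(\theta_i^Tg\le\tau_i\text{ for all }i)\le\prod\Phi(\tau_i)^{c_i}.$$

If $\sum c_i\tau_i^2\le qT^2$ with $T\ge3$, the product is at most $\exp(-qe^{-T^2})$.

**Proof.** The geometric Brascamp–Lieb inequality [2] states that, for such $\theta_i,c_i$ and integrable $f_i\ge0$,

$$\int_{\mathbb R^q}\prod f_i(\theta_i^Tx)^{c_i}\,dx\le\prod\Big(\int_{\mathbb R}f_i\Big)^{c_i}.$$

Take for $f_i$ the restriction of $\varphi$ to $(-\infty,\tau_i]$. Since $\sum c_i=q$, the function $\prod\varphi(\theta_i^Tx)^{c_i}$ is the density of $g$, and the first claim follows.

The product is at most $\exp(-\sum c_i(1-\Phi(\tau_i)))$. The function $t\mapsto1-\Phi(\sqrt t)$ is convex and decreasing, so the sum is at least $q(1-\Phi(T))$. Finally, $1-\Phi(T)\ge\varphi(T+1)\ge e^{-T^2}$. ■

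The next lemma replaces all orthants by a finite family whose size does not depend on $n$.

**Lemma 2.2** Let $q$ exceed a suitable absolute constant, and let $a\ge2$. There is a family $\mathcal F$ of at most $\exp(q^4)$ polyhedra in $\mathbb R^q$ such that:

(i) If $O\subset\mathbb R^n$ is an orthant whose apex has norm at most $a$, then $\{x\in O\cap\mathbb R^q:|x|\le2\}$ is contained in a member of $\mathcal F$.

(ii) $\Pr(g/\sqrt{qj}\in F)\le\exp(-qe^{-(a+1)^2j})$ for all $F\in\mathcal F$ and $j\ge1$.

**Proof.** Call a system of at most $q^2$ inequalities $\theta_i^Tx\le b_i$, with $|\theta_i|=1$ and $b_i\ge0$, *admissible* if there are weights $c_i>0$ with

$$\sum c_i\theta_i\theta_i^T=I,\qquad\sum c_ib_i^2\le a^2.\tag{2.1}$$

Let $O$ have basis $u_i$ and apex $w$, and let $p_i$ be the projection of $u_i$ on $\mathbb R^q$. For $p_i\ne0$ put

$$\theta_i=p_i/|p_i|,\qquad c_i=|p_i|^2,\qquad b_i=|u_i^Tw|/|p_i|.$$

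Then (2.1) holds, and the inequalities are valid on $O\cap\mathbb R^q$. The vectors $(\theta_i\theta_i^T,b_i^2)$ lie in a space of dimension $q(q+1)/2+1\le q^2$. By Carathéodory's theorem for cones, some subsystem is admissible.

Put two admissible systems in the same class if they have equally many inequalities and, for each $i$, the integer parts of the entries of $3q\theta_i$ and of $3q\min(b_i,2)$ agree. The number of classes is at most $q^2(6q+1)^{q^2(q+1)}\le\exp(q^4)$. From each class choose one system $(\theta_i',b_i')$, with weights $c_i'$, and place in $\mathcal F$ the polyhedron

$$F=\{x:\ \theta_i'^Tx\le b_i'+q^{-1/2}\text{ for all }i\}.$$

If $|x|\le2$ and $x$ satisfies a system $(\theta_i,b_i)$ of this class, then

$$\theta_i'^Tx\le\min(b_i,2)+\tfrac23q^{-1/2}\le b_i'+q^{-1/2}.$$

This proves (i). Since $\sum c_i'=q$, the triangle inequality gives $\sum c_i'(b_i'+q^{-1/2})^2\le(a+1)^2$. Lemma 2.1 with $T=(a+1)\sqrt j$ proves (ii). ■

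**Theorem 2.1** There are absolute constants $c,C>0$ with the following property. If $\epsilon\ge0$, $N>n$ and $\Lambda\ge C(1+\epsilon)$, then there is an $n$-dimensional rational polytope $\Omega\subset\mathbb R^n$ with at most $N$ vertices for which every $\epsilon$-certificate has at least $N^{c\Lambda/(1+\epsilon)}$ boxes.

**Proof.** Put

$$\alpha=\sqrt{1+\epsilon},\qquad q=\min(n,\lfloor N^{1/10}\rfloor),\qquad\xi=q/\ln N,\qquad M=q^4.$$

If $C$ is large, then $n$, $N$ and $q$ are large. Moreover $\ln\xi\ge\Lambda/20$, since either $\xi=e^\Lambda-2$, or $\xi\ge N^{1/20}$ and $N\ge e^\Lambda$. Let $t$ be the largest even integer not exceeding $(\ln\xi)/(242\alpha^2)$. For large $C$,

$$t\ge2,\qquad t\ge\frac{\ln\xi}{484\alpha^2},\qquad t^3\le q,\qquad\sqrt\xi\ge t+2.$$

We shall construct $\Omega$ so that a box of a certificate contains only a small fraction of the averages of $t$ of its generating points.

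Let $v_1,\dots,v_N$ be independent copies of $g/\sqrt q$. For an index set $S$, let $v_S$ be the average of the $v_i$, $i\in S$. Take $\mathcal F$ from Lemma 2.2 with $a=10\alpha$. If $1\le|S|\le t$ and $F\in\mathcal F$, then

$$\Pr(v_S\in F)\le\exp(-qe^{-121\alpha^2t})\le\exp(-q/\sqrt\xi)=N^{-\sqrt\xi}.$$

Averages over disjoint sets are independent. Hence the probability that some $F\in\mathcal F$ contains the averages of $M$ pairwise disjoint sets of a common size $j\le t$ is at most

$$t\,e^M N^{tM}N^{-\sqrt\xi M}<\tfrac12.$$

The probability that some $|v_i|$ exceeds 2 is at most $Ne^{-q/2}=N^{1-\xi/2}<\frac12$. Fix points for which neither event occurs. By Lemma 2.2 (i) they have the following property.

(*) No orthant with apex of norm at most $10\alpha$ contains the averages of $M$ pairwise disjoint sets of a common size $j$, $1\le j\le t$.

Choose rational points $v_i'$ with $|v_i'-v_i|\le n^{-1/2}$ which affinely span $\mathbb R^n$, and let $\Omega$ be their convex hull. As $|v_i'|\le3$, we have $\psi^*-\epsilon\Delta\ge-9\alpha^2$.

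Let $R$ be a box of an $\epsilon$-certificate which meets $\Omega$. The affine function $\Gamma_R$ is at least $-9\alpha^2$ somewhere on $R$, hence at some corner $w$. Since $\Gamma_R(w)=-|w|^2$, we get $|w|\le3\alpha$. The box lies in an orthant with apex $w$. Move each facet of this orthant outward by $n^{-1/2}$. The resulting orthant $O$ has an apex $w'$ of norm at most $4\alpha$, and $v_S'\in R$ implies $v_S\in O$.

Let $\mathcal S$ be the family of $t$-element sets $S$ with $v_S\in O$. Fix an index set $A$ with $|A|<t/2$, and put $j=t-|A|$. For $A\subset S\in\mathcal S$, all the averages $v_{S\setminus A}$ lie in one orthant, with apex

$$\frac1j\Big(tw'-\sum_{i\in A}v_i\Big).$$

This apex has norm at most $8\alpha+2\le10\alpha$. By (*), a maximal pairwise disjoint collection of the sets $S\setminus A$ has fewer than $M$ members. Its union $X(A)$ has at most $tM$ elements and meets every such $S\setminus A$.

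It follows that each $S\in\mathcal S$ can be listed by choosing $i_1\in X(\emptyset)$, then $i_2\in X(\{i_1\})$, and so on up to $i_{t/2}$, and then choosing $t/2$ further indices. Thus $|\mathcal S|\le(tM)^{t/2}N^{t/2}$.

There are at least $(N/t)^t$ sets $S$ of size $t$, and each $v_S'$ lies in some box. Since $t^3M\le q^5\le\sqrt N$, the number of boxes is at least

$$\Big(\frac N{t^3M}\Big)^{t/2}\ge N^{t/4}.\qquad■$$

For $\epsilon\le1$ the hypotheses hold whenever $n<N\le e^{c_0n}$, with $c_0$ a small absolute constant. When $N=n+1$ the polytope is a simplex, and an affine change of variables gives the following.

**Corollary 2.1** For each fixed $\epsilon\ge0$ and all large $n$, there is a strictly concave quadratic function on $\{x\in\mathbb R^n:x\ge0,\ \sum x_i\le1\}$ for which every $\epsilon$-certificate has $n^{\Omega(\log n)}$ conjugate parallelepipeds. ■

**Remark 1.** No other full-dimensional parallelepipeds have a linear envelope. If $u,u'$ are edges at a corner $w$, then

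$$\psi(w)+\psi(w+u+u')-\psi(w+u)-\psi(w+u')=-2u^Tu'.$$

The envelope agrees with $\psi$ at the corners, so it can be affine only if $u^Tu'=0$.

### 2.1. An Example

The algorithm of [10] starts from the smallest box containing $\Omega$ in the chosen basis, and always cuts an edge at its midpoint. We show that this can cost far more than Corollary 2.1 requires.

Let $n\ge5$, $b=\lfloor(n+1)/6\rfloor$ and $q=2b$. Write $\mathbb R^q$ as a sum of $b$ orthogonal planes, and inscribe a regular hexagon in the unit circle of each. Let $P$ be the convex hull of these $6b$ points. Repeat points until there are $n+1$, and move each by at most $\delta$ to obtain an $n$-dimensional simplex $\Omega$.

**Theorem 2.2** Let $\epsilon\le1/4$, and let $\delta>0$ be sufficiently small in terms of $n$. For every orthonormal basis, an $\epsilon$-certificate obtained from the smallest enclosing box by midpoint cuts, in any order, has at least $2^{b/3-2}$ boxes.

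**Proof.** Terms $o(1)$ refer to $\delta\to0$ with $n$ fixed, and are uniform in the basis and the cuts. Let $p_i$ be the projection of $u_i$ on $\mathbb R^q$, so that $\sum|p_i|^2=2b$, and let $\mu_i=\max_Pu_i^Tx$. Each hexagon has inradius $\sqrt3/2$. Hence $P$ contains the ball of $\mathbb R^q$ with squared radius $3/(4b)$ about the origin, and $\mu_i^2\ge3|p_i|^2/(4b)$. Since $P=-P$, the $i$-th interval of the initial box has endpoints within $\delta$ of $\pm\mu_i$, and midpoint within $\delta$ of 0.

Call a leaf $R$ *central* if it contains a point $x\in\Omega$ with $|x|\le\sqrt{2q\delta}+\delta$. Let $I$ be the set of directions cut on the path to such a leaf. Then

$$\sum_{i\notin I}\mu_i^2-o(1)\le e_R(x)\le-\psi^*+\epsilon\Delta\le\tfrac54+o(1).$$

Therefore $\sum_{i\in I}|p_i|^2\ge b/3-o(1)$.

Let $X=\sqrt\delta\,g$. With probability at least $\frac12$ we have $|X|^2\le2q\delta$. In that case $X\in P$ for small $\delta$, so $X$ is within $\delta$ of a central leaf.

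Now fix a central leaf. For $i\in I$ it lies on one side of the first cut in direction $i$. A point within $\delta$ of the leaf thus satisfies $\pm u_i^Tx\le2\delta$, with the sign determined by the leaf. By Lemma 2.1, $X$ is such a point with probability at most

$$\prod_{i\in I,\ p_i\ne0}\Phi\big(2\sqrt\delta/|p_i|\big)^{|p_i|^2}\le2^{-b/3}+o(1).$$

Here we used that $\Phi(2\sqrt{\delta/\gamma})^\gamma\to2^{-\gamma}$ uniformly for $0<\gamma\le1$, as one sees by separating $\gamma\le\sqrt\delta$ from $\gamma>\sqrt\delta$. For small $\delta$ the probability is at most $2^{1-b/3}$, so there are at least $2^{b/3-2}$ central leaves. ■

## 3. The General Case

We return to problem $(P_{XY})$, with arbitrary $k$ and arbitrary linear terms. For $z=(x,y)\in\Omega$ let $\sigma(z)=\psi(z)-\psi^*$. Let $V$ be the set of $x$-parts of the vertices of $\Omega$. We assume $|V|\ge2$, since otherwise the problem is a linear program. Put

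$$D=\Big\{\frac{v-v'}{|v-v'|}:\ v,v'\in V,\ v\ne v'\Big\},\qquad K=\operatorname{conv}D.$$

Then $K=-K$ and $|D|\le N^2$. These sets occur only in the analysis.

**Lemma 3.1** For each $z=(x,y)\in\Omega$ there is $v\in V$ with $x-v\in\sqrt{2\sigma(z)}\,K$.

**Proof.** Write $z=\sum\lambda_jz_j$ as a convex combination of vertices, with $x$-parts $v_j$. Then

$$\sigma(z)\ge\psi(z)-\sum\lambda_j\psi(z_j)=\sum\lambda_j|v_j-x|^2.$$

If $v$ is the $v_j$ nearest to $x$, it follows that

$$\sum\lambda_j|v_j-v|^2=\sum\lambda_j|v_j-x|^2+|x-v|^2\le2\sigma(z).$$

Hence $x-v=\sum\lambda_j(v_j-v)$ is a nonnegative combination of elements of $D$ with total weight $\sum\lambda_j|v_j-v|\le\sqrt{2\sigma(z)}$. ■

Let $C_2\ge1$ be an absolute constant, to be fixed below, and put

$$s=\lceil C_2\ln N\rceil,\qquad m=\lceil s\ln(en/s)\rceil.$$

If $s>n$ or $m>n/64$, set $s=m=n$ instead. In both cases

$$s\le m\le n,\qquad n\le(en/s)^s\le e^m,\qquad m=O(\Lambda\ln N),\qquad m/s=O(\Lambda).\tag{3.1}$$

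Choose an orthonormal basis $u_1,\dots,u_n$ from the rotation-invariant distribution, and use the coordinates $x_i=u_i^Tx$. Let $x_I$ be the subvector indexed by $I$, let $\pi x=(x_1,\dots,x_m)$, and let $|x|_s=\max_{|I|=s}|x_I|$. The next theorem shows that, for nearly optimal points, the first $m$ coordinates control every set of $s$ coordinates.

**Theorem 3.1** There is an absolute constant $C_1\ge1$ such that, for every sufficiently large $C_2$, the following hold with probability at least $1-1/N$:

(i) $\frac13\sqrt{m/n}\le|\pi a|\le3\sqrt{m/n}$ for all $a\in D$.

(ii) For all $z=(x,y)$ and $z'=(x',y')$ in $\Omega$,

$$|x-x'|_s^2\le C_1\Big(|\pi(x-x')|^2+\frac{\ln N}n\big(\sigma(z)+\sigma(z')\big)\Big).$$

**Proof.** Both claims are trivial if $m=n$, so let $m\le n/64$. We use two facts about a $j\times n$ matrix $G$ of independent standard normal entries, where $j\le n/64$.

First, its singular values lie in $[\frac12\sqrt n,\frac32\sqrt n]$ with probability at least $1-2e^{-n/32}$ [4, Theorem II.13]. Second, there is an absolute constant $C_0\ge1$ such that, for bounded $T\subset\mathbb R^n$ and $u\ge0$,

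$$\sup_{x\in T}\big||Gx|-\sqrt j\,|x|\big|\le C_0\Big(\mathbb E\sup_{x\in T}g^Tx+u\sup_{x\in T}|x|\Big)$$

with probability at least $1-e^{-u^2}$ [12, Theorem 1.4]. Here $g$ is a standard Gaussian vector in $\mathbb R^n$.

For $T\subset K$ the expectation is at most $\omega=2\sqrt{\ln N}$, because $|D|\le N^2$. For $|I|=j$, the map $x\mapsto x_I$ is distributed as $(GG^T)^{-1/2}G$. Consequently, with probability at least $1-e^{-u^2}-2e^{-n/32}$, all $x\in T$ satisfy

$$\tfrac23(\sqrt j\,|x|-E)\le\sqrt n\,|x_I|\le2(\sqrt j\,|x|+E),\qquad E=C_0\big(\omega+u\sup_T|x|\big).\tag{3.2}$$

Put $\rho=4C_0\omega/\sqrt m$, which is at most 1 for large $C_2$, and let $K_\rho=\{x\in K:|x|\le\rho\}$. We apply (3.2) in three ways.

(a) Take $T=D$, $I=\{1,\dots,m\}$ and $u=\sqrt m/(4C_0)$. Then $E\le\sqrt m/2$, which gives (i).

(b) Take $T=K_\rho$ with the same $I$ and $u$. Then $E\le\rho\sqrt m/2$, so $|\pi x|\ge\frac13\rho\sqrt{m/n}$ for all $x\in K$ with $|x|=\rho$.

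(c) Take $T=K_\rho$, $u=\sqrt{2m}$, and each of the at most $e^m$ sets $I$ of size $s$. Then $|x|_s\le6C_0\rho\sqrt{m/n}$ on $K_\rho$.

The total failure probability is at most $9e^{-m/(16C_0^2)}$, which is at most $1/N$ for large $C_2$.

Let $x\in K$. If $|x|\le\rho$, then (c) gives $|x|_s\le24C_0^2\omega/\sqrt n$. Otherwise (b) and (c), applied to $\rho x/|x|$, give $|x|_s\le18C_0|\pi x|$. By scaling,

$$|x|_s\le24C_0^2\big(|\pi x|+\lambda\omega/\sqrt n\big)\qquad\text{for }\lambda\ge0,\ x\in\lambda K.\tag{3.3}$$

Given $z$ and $z'$, take $v$ and $v'$ from Lemma 3.1 and put $\nu=\sqrt{2\sigma(z)}+\sqrt{2\sigma(z')}$. The vector $(x-x')-(v-v')$ lies in $\nu K$. Using both inequalities of (i),

$$|v-v'|\le3\sqrt{n/m}\,|\pi(v-v')|\le3\sqrt{n/m}\,|\pi(x-x')|+9\nu.$$

Since $v-v'\in|v-v'|K$, we have $x-x'\in\lambda K$ with $\lambda=10\nu+3\sqrt{n/m}\,|\pi(x-x')|$. As $\omega\le\sqrt m$, (3.3) yields

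$$|x-x'|_s\le24C_0^2\big(4|\pi(x-x')|+10\nu\omega/\sqrt n\big).$$

Squaring proves (ii), with $C_1$ depending only on $C_0$. ■

We now fix $C_2$ so that Theorem 3.1 holds and $C_2\ge25C_1$.

## 4. The Algorithm

The algorithm bisects only the first $m$ coordinates. It bounds each resulting cell by means of a temporary partition centered at a feasible point. That partition is discarded whenever the cell is bisected again, so the sizes of successive partitions do not multiply.

As in [10], we begin by maximizing and minimizing each $x_i$ over $\Omega$. Let $H$ be the largest of the $n$ ranges, and let $R_0$ be a coordinate cube of side $H$ containing $\Omega_X$. Two feasible points have $x$-parts at least $H$ apart, and $\sigma\ge H^2/4$ at their midpoint. Hence $H^2\le4\Delta$.

Put $\delta_l=2^{-l}H$. The *cells of level $l$* are the boxes obtained by dividing each of the first $m$ edges of $R_0$ into $2^l$ equal parts.

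For $\hat x\in R_0$ we define a partition $\Pi_l(\hat x)$ of the cube $\hat x+[-H,H]^n\supset R_0$. Initially all coordinates are *free*. A coordinate $i$ may later be *frozen* in some round $j(i)$. For the current box, let

$$W=\sum_{i\text{ frozen}}\delta_{j(i)}^2.$$

In round $j=1,\dots,l$, take the free coordinates $i$ in increasing order and do the following.

* If $W\ge s\delta_j^2$, stop and make the current box a member of the partition.
* Otherwise cut it in three at $x_i=\hat x_i\pm\delta_j$. Freeze $i$ in the two outer pieces, and continue separately in each of the three.

Boxes which complete all $l$ rounds are also members.

**Lemma 4.1** $\Pi_l(\hat x)$ has at most $1+2nle^{3m}$ members. If $x\in R\in\Pi_l(\hat x)$, then

$$r(R)^2\le n\delta_l^2+5\,\frac ns\,|x-\hat x|_s^2.$$

**Proof.** Consider a box cut in round $j$ at coordinate $i$. Encode it by the integer vector with entry 0 at each free coordinate, and entry $\pm4^{j-j(i')}$ at each frozen coordinate $i'$, where the sign records the side. This vector, together with $j$ and $i$, determines the box. Its $\ell_1$-norm is $W/\delta_j^2<s$. There are at most $2^s\binom{n+s}s\le(4en/s)^s\le e^{3m}$ such vectors, and each cut adds two boxes. This proves the first claim.

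A box is cut only when fewer than $s$ coordinates are frozen, so $R$ has at most $s$ frozen coordinates. Each satisfies $|x_i-\hat x_i|\ge\delta_{j(i)}$, whence $W\le|x-\hat x|_s^2$. The frozen coordinates contribute $W/4$ to $r(R)^2$. A free coordinate contributes $\delta_l^2$ if all rounds were completed, and at most $4\delta_j^2\le4W/s$ if the process stopped in round $j$. ■

To *probe* a cell $Z$ of level $l$ at $\hat x$ is to minimize $\Gamma_{R\cap Z}$ over $\Omega\cap R\cap Z$ for each $R\in\Pi_l(\hat x)$. The probe returns the least value found and a point attaining it. This value is a lower bound for $\psi$ on $\Omega\cap Z$. The algorithm is as follows.

**Step 0.** Choose $\epsilon\in(0,1]$. Draw the random basis, solve the $2n$ linear programs and form $R_0$. Set $l=0$ and $\psi_b=\infty$, and let $R_0$ be the only open cell.

**Step 1.** For each open cell $Z$, minimize $\Gamma_Z$ over $\Omega\cap Z$. Fathom $Z$ if this is infeasible. Otherwise let $z^0$ be the solution. For $t=0,\dots,l$, probe $Z$ at the $x$-part of $z^t$ to obtain $z^{t+1}$. Let $L(Z)$ be the value of the last probe. Update the incumbent value $\psi_b$ with all the points found.

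**Step 2.** Fathom each cell with $L(Z)>\psi_b$. Stop if all remaining cells have $L(Z)\ge\psi_b-\epsilon H^2/4$. Otherwise replace each by its $2^m$ subcells, increase $l$ by one, and go to step 1.

### 4.1. Convergence

Suppose the algorithm stops. Take the fathomed and the remaining cells, and subdivide each feasible one as in its last probe. The resulting boxes are the leaves of an ordinary tree of cuts parallel to the facets of $R_0$. They form an $\epsilon$-certificate, and $\psi_b\le\psi^*+\epsilon\Delta$. This is true for every basis, so randomness affects only termination and the amount of work.

**Theorem 4.1** Let $\Omega$ have at most $N$ vertices and let $0<\epsilon\le1$. With probability at least $1-1/N$, the algorithm stops after solving at most $N^{O(\Lambda)}\ln^3(2/\epsilon)$ linear programs. The implied constant is absolute.

**Proof.** Assume the conclusions of Theorem 3.1, and put

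$$\tau_l=6C_1\frac{nm}s\,\delta_l^2=4^{-l}\tau_0.$$

Let $Z$ be a cell of level $l$, let $z,z'\in\Omega\cap Z$, and let $x\in R\in\Pi_l(x')$. We have $|\pi(x-x')|^2\le m\delta_l^2$. Lemma 4.1 and Theorem 3.1 (ii) give

$$\psi(z)-\Gamma_{R\cap Z}(z)\le\tau_l+\tfrac15\big(\sigma(z)+\sigma(z')\big).\tag{4.1}$$

For $m<n$ this uses $s\ge25C_1\ln N$. For $s=m=n$ it follows directly from $|x-x'|_s=|\pi(x-x')|$.

Let $\sigma_Z$ be the minimum of $\sigma$ on $\Omega\cap Z$. The first point satisfies $\sigma(z^0)\le\sigma_Z+r(Z)^2\le\sigma_Z+\tau_0$. Each probe has value at most $\psi^*+\sigma_Z$. Applying (4.1) to $z=z^{t+1}$ and $z'=z^t$, we get

$$\sigma(z^{t+1})\le\tfrac54(\sigma_Z+\tau_l)+\tfrac14\sigma(z^t).$$

By induction, $\sigma(z^t)\le\frac53(\sigma_Z+\tau_l)+4^{-t}\tau_0$. In particular,

$$\sigma(z^l)\le\tfrac13(5\sigma_Z+8\tau_l).\tag{4.2}$$

One more application of (4.1), to the last probe, gives

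$$L(Z)-\psi^*\ge\tfrac45\sigma_Z-\tau_l-\tfrac15\sigma(z^l)\ge\tfrac1{15}(7\sigma_Z-23\tau_l).\tag{4.3}$$

A cell containing an optimal solution is never fathomed. Hence (4.2) implies $\psi_b\le\psi^*+\frac83\tau_l$ after step 1. By (4.3), each cell retained in step 2 satisfies

$$\psi_b-L(Z)\le5\tau_l,\qquad\sigma_Z\le9\tau_l.$$

The first inequality shows that the algorithm stops at a level $l=O(\ln(2n/\epsilon))$.

We use the second inequality to count the retained cells. By Lemma 3.1, each of them meets $v+\sqrt{18\tau_l}\,K$ for some $v\in V$. By Theorem 3.1 (i), the set $\pi(\sqrt{18\tau_l}\,K)$ is the convex hull of at most $N^2$ vectors of norm at most

$$\kappa=3\sqrt{18\tau_lm/n}=O(m\delta_l/\sqrt s).$$

Put $j=\lceil m/s\rceil$. Given a point of this hull, sample $j$ of the vectors independently according to its convex weights. The mean squared distance from their average to the point is at most $\kappa^2/j$. Thus the hull is covered by $N^{2j}$ balls of radius $\kappa/\sqrt j=O(\sqrt m\,\delta_l)$.

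The cells project to distinct grid cubes of side $\delta_l$ in $\mathbb R^m$. The cubes meeting any one ball of this radius lie in a concentric ball of radius $O(\sqrt m\,\delta_l)$, whose volume is $e^{O(m)}\delta_l^m$. By (3.1), the number of cells retained at any level is therefore at most

$$N^{2j+1}e^{O(m)}=N^{O(\Lambda)}.$$

Each retained cell has $2^m$ subcells. By Lemma 4.1 and (3.1), a cell of level $l$ costs $(l+1)^2e^{O(m)}$ linear programs. Summing over the levels gives $N^{O(\Lambda)}\ln^3(2n/\epsilon)$. The factors involving $\ln n$ are absorbed because $n\le e^m$. ■

**Corollary 4.1** Fix $\epsilon\in(0,1]$ and let $n<N\le e^{c_0n}$. Over problems with $n$ nonlinear variables and at most $N$ vertices, the worst-case size of a smallest $\epsilon$-certificate is $N^{\Theta(\Lambda)}$. The same holds for smallest trees which use a single set of conjugate directions. ■

## 5. Computational Considerations

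### 5.1. Conjugate Directions

Random conjugate directions are obtained by applying $Q^{-1/2}$ to a random orthonormal basis. The eigenvectors of $Q$ cannot take their place.

**Theorem 5.1** For large $n$ there is a problem on an $n$-dimensional simplex for which every $\epsilon$-certificate, $\epsilon\le1$, with edges along the eigenvectors of $Q$ has $2^{\Omega(\sqrt n)}$ parallelepipeds.

**Proof.** It suffices to treat $\psi=-|x|^2$ and coordinate boxes. Scaling the variables by distinct positive factors then makes the coordinate directions the only eigenvector directions.

Let $q=\lfloor(n+1)/2\rfloor$ and $t=\lfloor\sqrt{q/32}\rfloor$. Take the $2q$ signed unit coordinate vectors of $\mathbb R^q$, repeat one if necessary, and move each by at most $n^{-1/2}$ to form a simplex. As in Theorem 2.1, each box of a certificate which meets the simplex has a corner of norm at most $\sqrt8$. Each such box therefore gives a coordinate orthant with apex of norm at most 4, and these orthants cover the convex hull of the unperturbed vectors.

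Choose $t$ distinct coordinates of $\mathbb R^q$ at random, give them independent random values $\pm1/t$, and set the others to zero. This point lies in the hull. An apex $w$ has at most $16t^2\le q/2$ coordinates with $|w_i|\ge1/t$. In each other coordinate, its orthant admits only one of the two values. By Maclaurin's inequality, the point lies in a given orthant with probability at most $(3/4)^t$. Hence there are at least $(4/3)^t$ boxes. ■

### 5.2. Zero Tolerance

Theorem 4.1 cannot be extended to $\epsilon=0$. Let $n\ge2$, let $v$ be a unit vector, and let $w_1,\dots,w_n$ be the vertices of a regular simplex inscribed in the unit sphere of $v^\perp$. Consider $\psi=-|x|^2$ on the simplex with vertices $v$ and $(1-\delta^2)v+\delta w_j$, where $0<\delta<1$.

The unique minimizer is $v$, and the solid angle at $v$ tends to $\frac12$ as $\delta\to0$. A box of a 0-certificate containing $v$ has $e_R(v)=0$. Thus $v$ is one of its corners, and the box covers a solid angle of at most $2^{-n}$ there. For small $\delta$, at least $2^{n-1}$ boxes are needed.

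### 5.3. The Use of Cuts

Theorem 2.1 permits shrinking each box around its feasible part, since the boxes still cover $\Omega_X$. It also permits removing slabs on the strength of the envelope bound, provided each removed slab is counted as a box. It does not apply to Tuy cuts or to envelopes over general polytopes. Indeed, the envelope over the feasible simplex itself solves the problem of Corollary 2.1 at once. The corollary shows that some device beyond conjugate parallelepipeds is necessary for polynomial behavior, even with one constraint.

## 6. Concluding Remarks and Future Work

At fixed tolerance $\epsilon\in(0,1]$ and for $n<N\le e^{c_0n}$, the best method based on the envelopes of [10] needs $N^{\Theta(\Lambda)}$ subproblems in the worst case. One random set of directions attains this. Optimizing the directions at every node, or letting subproblems overlap, can improve only the constant in the exponent.

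Our constants are large, and we have made no numerical tests. The results concern this class of methods, and enumeration is faster whenever the vertices are easy to list. We have not determined the best constant in the exponent or the best dependence on $\epsilon$. It also remains open whether directions with the properties of Theorem 3.1 can be found efficiently without randomization.
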